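# RECURSIVE MONTE CARLO FILTERS: A COUPLING PROOF OF THE CENTRAL LIMIT THEOREM

Claude

*Autonomous unpublished manuscript*

We give a short proof of Künsch's central limit theorem for the Monte Carlo filter with conditionally i.i.d. sampling. As in the original, the model has transition densities and positive bounded likelihoods, the test functions are square integrable, and the limit is joint over finitely many times. Continuity of the transitions is not needed. The particles are coupled with independent draws from the exact filter, which reduces the theorem to the classical one for i.i.d. vectors. In a separate part, we obtain an explicit error bound that is uniform in time, under Künsch's two-sided bound on the transition densities.

## 1. State space models and Monte Carlo filters.

A *state space model* describes hidden states $(X_t)$ and observations $(Y_t)$ through two ingredients.

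*States*: $(X_t)_{t\ge0}$ is a Markov chain with initial density $a_0$ and transition densities $a_t(x,x')$ with respect to a $\sigma$-finite measure $\mu$.

*Observations*: Given the states, $Y_1,Y_2,\dots$ are independent, and $Y_t$ has density $b_t(X_t,\cdot)$.

The filter density $f_t$ is the conditional density of $X_t$ given $Y_{1:t}=y_{1:t}$. A recursive Monte Carlo filter approximates it by $N$ particles $x_{1,t},\dots,x_{N,t}$. We study the version in which, given all earlier particles, these are i.i.d. with density $f_t^N$, where

$$
f_0^N=f_0=a_0,\qquad f_t^N(x)\propto b_t(x,y_t)\sum_{j=1}^N a_t(x_{j,t-1},x).
$$

Künsch ([12], Theorem 4) proved that the particle averages of square integrable functions are jointly asymptotically normal, provided that $0<b_t(x,y)\le C(t,y)<\infty$ and that $x\mapsto a_t(x,\cdot)$ is continuous in $L_1$. Our purpose is to prove this theorem more simply.

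Central limit theorems for particle filters go back to Del Moral and Guionnet [5]. The proof in [12] first establishes convergence of $f_t^N$ by partitioning a compact set and applying a multinomial large deviation bound. It then expands conditional characteristic functions for bounded test functions, and finally removes the boundedness by truncation. Chopin [3] uses conditional central limit theorems and moments of order $2+\delta$. Douc and Moulines [8] need only second moments. They develop limit theorems for triangular arrays of martingale differences and check truncated moment conditions at each step. Chan and Lai [2] use martingale representations. The last three papers cover algorithms that we do not consider, and [3, 8] do not require transition densities.

The proof below needs no truncation, no characteristic functions and no limit theorem for triangular arrays or martingales. We construct the particles by changing a vanishing fraction of an i.i.d. sample from $f_t$. A first moment bound for this change gives the law of large numbers, and a second moment bound gives the central limit theorem.

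The ingredients are old. The construction is the maximal coupling; see [13]. Comparing interacting particles with independent copies of their limit is familiar from propagation of chaos [15], and Bickel and Freedman [1] transferred the central limit theorem to the bootstrap by a mean square coupling. Maximal couplings between two particle filters are studied in [10, 11]. We obtain convergence of densities by the argument of Scheffé [14]. The recursion in time and the Cauchy–Schwarz step are as in [12], and expansions in local sampling errors are standard; see [4]. What we have not seen elsewhere is the combination of these ideas to reduce the theorem to a sum of i.i.d. vectors.

Section 2 introduces the notation, and Section 3 describes the coupling. Sections 4.1 and 4.2 prove the law of large numbers and the central limit theorem, which contain Theorems 1 and 4 of [12]. Section 4.3 is independent of them and gives a bound that contains Theorems 2 and 3 of [12].

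## 2. Filter recursions.

The observations are fixed, so that $\mathbf P$ and $\mathbf E$ refer to the simulation alone. All functions are measurable, and $\xrightarrow{P}$ denotes convergence in probability as $N\to\infty$. We assume throughout that, for each $t\ge1$, there is a constant $C_t<\infty$ with

$$
0<\int a_t(x,x')b_t(x',y_t)\,d\mu(x')\le C_t\qquad\text{for all }x. \tag{1}
$$

This holds whenever $b_t(\cdot,y_t)$ is positive and bounded. Following [12], we write

$$
m_t(\psi)=\int\psi f_t\,d\mu,\qquad m_{N,t}(\psi)=\int\psi f_t^N\,d\mu,\qquad M_{N,t}(\psi)=\frac1N\sum_{j=1}^N\psi(x_{j,t}).
$$

The number $p_t=p(y_t|y_{1:t-1})$ is the $m_{t-1}$-mean of the integral in (1), so $0<p_t<\infty$. Put

$$
q_t(x,x')=\frac{a_t(x,x')b_t(x',y_t)}{p_t},\qquad Q_t\psi(x)=\int q_t(x,x')\psi(x')\,d\mu(x').
$$

Bayes' formula and the definition of $f_t^N$ then read

$$
f_t(x)=m_{t-1}(q_t(\cdot,x)),\qquad f_t^N(x)=\frac{M_{N,t-1}(q_t(\cdot,x))}{M_{N,t-1}(Q_t1)}. \tag{2}
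$$

Integration against $\psi\ge0$ gives

$$
m_t(\psi)=m_{t-1}(Q_t\psi),\qquad m_{N,t}(\psi)=\frac{M_{N,t-1}(Q_t\psi)}{M_{N,t-1}(Q_t1)}. \tag{3}
$$

Null sets cause no trouble, because the particles at time $t$ almost surely avoid any given $m_t$-null set $A$. This is clear for $t=0$. For $t\ge1$, (3) shows that $Q_t\mathbb 1_A=0$ $m_{t-1}$-a.e., and hence, by induction, that $m_{N,t}(\mathbb 1_A)=0$ almost surely. Consequently, if $\psi\in L_1(m_t)$, then $Q_t\psi\in L_1(m_{t-1})$ and (3) holds almost surely with all terms finite.

## 3. Coupling with a sample from the exact filter.

Let $\mathcal F_{t-1}$ be the $\sigma$-field generated by everything drawn before time $t$. Given $\mathcal F_{t-1}$, we generate pairs $(z_{j,t},x_{j,t})$ independently for $j=1,\dots,N$, in two steps.

*Proposal*: Draw $z_{j,t}$ from $f_t$.

*Correction*: With probability $\min(1,f_t^N(z_{j,t})/f_t(z_{j,t}))$, put $x_{j,t}=z_{j,t}$. Otherwise reject the proposal, and draw $x_{j,t}$ from the density proportional to $(f_t^N-f_t)^+$.

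Rejection has probability $\int(f_t-f_t^N)^+d\mu=\int(f_t^N-f_t)^+d\mu$. Restricted to this event, the conditional laws of $z_{j,t}$ and $x_{j,t}$ therefore have densities $(f_t-f_t^N)^+$ and $(f_t^N-f_t)^+$, respectively. Altogether $x_{j,t}$ has conditional density

$$
\min(f_t,f_t^N)+(f_t^N-f_t)^+=f_t^N,
$$

so $(x_{j,t})$ is the Monte Carlo filter of Section 1. The conditional law of the proposals does not depend on the past. Hence *the $z_{j,t}$ are independent over both $j$ and $t$, with $z_{j,t}\sim f_t$.* We set

$$
Z_{N,t}(\psi)=\frac1N\sum_{j=1}^N\psi(z_{j,t}),\qquad \Delta_{N,t}(\psi)=\int|\psi|\,|f_t^N-f_t|\,d\mu .
$$

LEMMA 1. (i) *If $\psi\in L_1(m_t)$ and $\Delta_{N,t}(\psi)\xrightarrow{P}0$, then $M_{N,t}(\psi)-Z_{N,t}(\psi)\xrightarrow{P}0$.*

(ii) *If $\psi\in L_2(m_t)$ and $\Delta_{N,t}(\psi^2)\xrightarrow{P}0$, then*

$$
M_{N,t}(\psi)-m_{N,t}(\psi)=Z_{N,t}(\psi)-m_t(\psi)+o_P(N^{-1/2}).
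$$

PROOF. Given $\mathcal F_{t-1}$, the differences $d_j=\psi(x_{j,t})-\psi(z_{j,t})$ are i.i.d. with mean $m_{N,t}(\psi)-m_t(\psi)$, and $d_j=0$ unless the proposal is rejected. On rejection, use $|u-v|\le|u|+|v|$ and $(u-v)^2\le2u^2+2v^2$. Since the two densities on this event add up to $|f_t^N-f_t|$, the average $\bar d=M_{N,t}(\psi)-Z_{N,t}(\psi)$ satisfies

$$
\mathbf E\big[|\bar d|\,\big|\,\mathcal F_{t-1}\big]\le\Delta_{N,t}(\psi),\qquad
N\operatorname{Var}(\bar d\mid\mathcal F_{t-1})\le\mathbf E[d_1^2\mid\mathcal F_{t-1}]\le2\Delta_{N,t}(\psi^2).
$$

By the inequalities of Markov and Chebyshev, the conditional probability of an error larger than $\varepsilon$ in (i), or $\varepsilon N^{-1/2}$ in (ii), tends to zero in probability. It is bounded by one, so its expectation also tends to zero. □

## 4. Limit theorems.

### 4.1. *The law of large numbers.*

The hypotheses of Lemma 1 follow from a two-step induction. Convergence of the density gives convergence of the averages, and this gives convergence of the next density.

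THEOREM 1. *Assume* (1). *For all $t$ and all $\psi\in L_1(m_t)$,*

$$
\Delta_{N,t}(\psi)\xrightarrow{P}0\qquad\text{and}\qquad M_{N,t}(\psi)\xrightarrow{P}m_t(\psi).
$$

*In particular, $\|f_t^N-f_t\|_1\xrightarrow{P}0$.*

PROOF. The first claim is trivial for $t=0$. At any time it implies the second, by Lemma 1(i) and the ordinary law of large numbers for $Z_{N,t}(\psi)$. It remains to deduce the first claim at time $t$ from the second at time $t-1$.

The functions $Q_t1$, $Q_t|\psi|$ and $q_t(\cdot,x)$ have $m_{t-1}$-means $1$, $m_t(|\psi|)$ and $f_t(x)$, the last being finite for $\mu$-almost every $x$. Applying the second claim to them, we get from (2) and (3)

$$
m_{N,t}(|\psi|)\xrightarrow{P}m_t(|\psi|),\qquad f_t^N(x)\xrightarrow{P}f_t(x)\quad\text{for $\mu$-almost every }x.
$$

Now

$$
\Delta_{N,t}(\psi)=m_{N,t}(|\psi|)-m_t(|\psi|)+2\int|\psi|\,(f_t-f_t^N)^+\,d\mu .
$$

Because $0\le(f_t-f_t^N)^+\le f_t$, we have $\mathbf E[(f_t(x)-f_t^N(x))^+]\to0$ for almost every $x$. By Fubini's theorem and dominated convergence, with dominating function $|\psi|f_t$, the expectation of the last integral tends to zero. □

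### 4.2. *The central limit theorem.*

The error at time $t$ consists of a new sampling error and an error inherited from time $t-1$. Lemma 1(ii) replaces the former by an average over the proposals, and (3) expresses the latter through the earlier particles. Iterating leads to the functions

$$
D_{s,t}\psi=Q_{s+1}\cdots Q_t(\psi-m_t(\psi))\quad(s<t),\qquad D_{t,t}\psi=\psi-m_t(\psi).
$$

THEOREM 2. *Assume* (1). *If $\psi\in L_2(m_t)$, then each $D_{s,t}\psi$ belongs to $L_2(m_s)$ and has $m_s$-mean zero, and under the coupling of Section 3,*

$$
M_{N,t}(\psi)-m_t(\psi)=\sum_{s=0}^tZ_{N,s}(D_{s,t}\psi)+o_P(N^{-1/2}). \tag{4}
$$

*If $\psi_s\in L_2(m_s)$ for $s=0,\dots,t$, then $\sqrt N\,(M_{N,s}(\psi_s)-m_s(\psi_s))_{0\le s\le t}$ converges in distribution to a centered normal vector with the finite covariances*

$$
V_{r,s}(\psi_r,\psi_s)=\sum_{k=0}^{\min(r,s)}m_k(D_{k,r}\psi_r\cdot D_{k,s}\psi_s). \tag{5}
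$$

PROOF. We prove the first assertion by induction, and we may assume $m_t(\psi)=0$. For $t=0$ it holds because $x_{j,0}=z_{j,0}$. For $t\ge1$, the Cauchy–Schwarz inequality and (1) give

$$
(Q_t\psi)^2\le Q_t1\cdot Q_t(\psi^2)\le\frac{C_t}{p_t}\,Q_t(\psi^2).
$$

By (3), $Q_t\psi$ therefore lies in $L_2(m_{t-1})$ and has mean zero. So the induction hypothesis applies to it, with $D_{s,t-1}Q_t\psi=D_{s,t}\psi$ for $s<t$.

Theorem 1 gives $\Delta_{N,t}(\psi^2)\xrightarrow{P}0$. Hence, by Lemma 1(ii) and (3),

$$
M_{N,t}(\psi)=Z_{N,t}(\psi)+\frac{M_{N,t-1}(Q_t\psi)}{M_{N,t-1}(Q_t1)}+o_P(N^{-1/2}).
$$

By induction, the numerator equals $\sum_{s<t}Z_{N,s}(D_{s,t}\psi)+o_P(N^{-1/2})$, which is $O_P(N^{-1/2})$. The denominator tends to one by Theorem 1. This proves (4).

By (4), the vector in the second assertion equals $N^{-1/2}\sum_{j=1}^N\xi_j+o_P(1)$, where

$$
\xi_j=\Bigg(\sum_{k=0}^sD_{k,s}\psi_s(z_{j,k})\Bigg)_{0\le s\le t}.
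$$

The $\xi_j$ are i.i.d. and centered, and their law does not depend on $N$. Their covariances are (5), because $z_{j,0},\dots,z_{j,t}$ are independent. The classical central limit theorem completes the proof. □

#### 4.2.1. *The recursive form of the variance.*

In [12] the limit is described recursively, in terms of $L_t=p_tQ_t$ and the variance $\sigma_t^2(\psi)$ of $\psi$ under $f_t$. Write $V_t(\psi)=V_{t,t}(\psi,\psi)$. Since $D_{k,t}\psi=D_{k,t-1}Q_t(\psi-m_t(\psi))$ for $k<t$, formula (5) gives $V_0=\sigma_0^2$ and

$$
\begin{aligned}
V_t(\psi)&=\sigma_t^2(\psi)+p_t^{-2}\,V_{t-1}(L_t(\psi-m_t(\psi))),\\
V_{r,t}(\psi_r,\psi_t)&=p_t^{-1}\,V_{r,t-1}(\psi_r,L_t(\psi_t-m_t(\psi_t)))\qquad(r<t).
\end{aligned}
$$

Moreover, $V_{t,t}$ is the polarization of $V_t$. Thus Theorem 2 contains all of Theorem 4 in [12].

The factor $p_t^{-1}$ in the second recursion is missing from the printed statement of that theorem, although it appears in the proof. It is needed because multiplying $b_t(\cdot,y_t)$ by a constant changes $L_t$ but leaves the particles unchanged.

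### 4.3. *A bound that is uniform in time.*

The results so far concern a fixed number of steps. For uniformity in $t$ we impose condition (19) of [12]: There are probability densities $h_t$ and constants $0<c_a<C_a<\infty$ with

$$
c_ah_t(x')\le a_t(x,x')\le C_ah_t(x')\qquad\text{for all }t\ge1,\ x,\ x'. \tag{6}
$$

Under (6), our assumption (1) is equivalent to $0<\int h_t(x)b_t(x,y_t)\,d\mu(x)<\infty$. Theorems 2 and 3 of [12] assume in addition that the transitions are time homogeneous and continuous, and that either the likelihood ratios are bounded or the state space is compact. These assumptions can be dropped by estimating $f_t^N(x)-f_t(x)$ at a single point $x$ and integrating afterward.

We claim little novelty for the method of this subsection. The telescoping sum is due to Del Moral and Guionnet [6], and it is combined with Hoeffding's inequality in [7]. The conditional chain is the one in Lemma 10 of [12]. A similar passage from test functions to mixture densities occurs in [11].

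We use Hoeffding's inequality [9] in the following form. If $\bar\eta$ is the average of $N$ independent centered variables with values in an interval of length $\ell$, then $\mathbf P[|\bar\eta|>v\ell]\le2\exp(-2Nv^2)$ for $v>0$.

THEOREM 3. *Assume* (1) *and* (6)*, and put $\gamma=c_a/C_a$. For all $t$, $N$ and $\varepsilon>0$,*

$$
\mathbf P[\|f_t^N-f_t\|_1>\varepsilon]\le3\exp(-N\gamma^6\varepsilon^2).
$$

PROOF. We may assume $t\ge1$. Put $H_t=1$ and $H_{s-1}=Q_sH_s$ for $1\le s\le t$. Define

$$
I_s=\frac1{p_s}\int h_s\,b_s(\cdot,y_s)H_s\,d\mu,\qquad
w_s=\frac{h_s\,b_s(\cdot,y_s)H_s}{p_sI_s},\qquad
r_s(x,x')=\frac{q_s(x,x')H_s(x')}{H_{s-1}(x)}.
$$

By (6), $c_aI_s\le H_{s-1}\le C_aI_s$, so backward induction shows that $0<I_s<\infty$. Thus $w_s$ is a probability density, $r_s$ is a transition density, and

$$
\sup H_{s-1}\le\gamma^{-1}\inf H_{s-1},\qquad \gamma w_s(x')\le r_s(x,x')\le\gamma^{-1}w_s(x'). \tag{7}
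$$

Both $f_t$ and $f_t^N$ vanish where $w_t$ does, so fix $x$ with $0<w_t(x)<\infty$. Let

$$
u_{t-1}=r_t(\cdot,x),\qquad u_{s-1}=\int r_s(\cdot,x')u_s(x')\,d\mu(x')\quad(1\le s<t).
$$

The kernel $r_s-\gamma w_s$ is nonnegative with mass $1-\gamma$, and the remaining part $\gamma w_s$ contributes only a constant to $u_{s-1}$. Therefore

$$
\sup u_s-\inf u_s\le\gamma^{-1}(1-\gamma)^{t-1-s}w_t(x). \tag{8}
$$

Put $g_s=M_{N,s}(H_su_s)/M_{N,s}(H_s)$ for $0\le s<t$, and $g_{-1}=f_t(x)$. We have $H_{t-1}u_{t-1}=q_t(\cdot,x)$ and $H_{s-1}u_{s-1}=Q_s(H_su_s)$. Hence (2) and (3) give

$$
g_{t-1}=f_t^N(x),\qquad g_{s-1}=\frac{m_{N,s}(H_su_s)}{m_{N,s}(H_s)}\quad(0\le s<t).
$$

In particular, $g_{s-1}$ is $\mathcal F_{s-1}$-measurable and lies between $\inf u_s$ and $\sup u_s$. The function $\eta_s=H_s(u_s-g_{s-1})/\inf H_s$ satisfies

$$
m_{N,s}(\eta_s)=0,\qquad |g_s-g_{s-1}|\le|M_{N,s}(\eta_s)|.
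$$

By (7) and (8), its values lie in an interval of length $\gamma^{-3}\lambda_sw_t(x)$, where $\lambda_s=\gamma(1-\gamma)^{t-1-s}$. Let $T_s(x)$ be $|g_s-g_{s-1}|$ divided by this length. Hoeffding's inequality, applied given $\mathcal F_{s-1}$, yields $\mathbf P[NT_s(x)^2>v]\le2e^{-2v}$. It follows that

$$
\mathbf E[\exp(NT_s(x)^2)]\le1+\int_0^\infty e^v\,2e^{-2v}\,dv=3.
$$

Summing the increments $g_s-g_{s-1}$ and integrating over $x$, we obtain

$$
\gamma^3\|f_t^N-f_t\|_1\le\sum_{s=0}^{t-1}\lambda_s\int T_s(x)w_t(x)\,d\mu(x).
$$

Since $\sum_s\lambda_s\le1$, the right-hand side is an average of the values $T_s(x)$ and $0$, with nonrandom weights. Jensen's inequality for the convex function $v\mapsto\exp(Nv^2)$ gives $\mathbf E[\exp(N\gamma^6\|f_t^N-f_t\|_1^2)]\le3$. The theorem follows by Markov's inequality. □
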